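# A Q-Superlinearly Convergent Nonmonotone SQP Algorithm Whose Hessian Approximations Are Multiples of the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The superlinear convergence theorem of He, Diao and Gao for nonmonotone SQP assumes that the matrices of the subproblems satisfy a Dennis–Moré condition. We show that this condition can be guaranteed with multiples of the identity. Our algorithm solves one convex quadratic program per iteration, uses only first derivatives, and computes no second order correction. If its iterates are bounded, every limit point is stationary for the $\ell_1$ penalty function. Suppose that one limit point is a K-T point with independent active gradients, second order sufficiency and multipliers smaller than the penalty parameter, and that the Hessians are Lipschitz near it. Then, in exact arithmetic, all late steps are unit steps and the iterates converge with Q-order at least $1+1/(200(n+2))$, where $n$ is the number of variables. Without constraints this is a gradient method made Q-superlinear by its step sizes alone. We also prove that no deterministic gradient method can guarantee a Q-order above $2^{1/n}$.

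## 1. Introduction

We study the nonlinear program

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)=0\ \ (j\in L),\qquad g_j(x)\le 0\ \ (j\in M),
$$

where $x\in E^n$, $L=\{1,\dots,m'\}$ and $M=\{m'+1,\dots,m\}$. Its Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^Tg(x)$. A sequential quadratic programming (SQP) method [2, 3] obtains a direction $d_k$ from

$$
(\mathrm{QP}_0)\qquad \min\ \nabla f(x_k)^Td+\tfrac12d^TH_kd\quad\text{s.t. the constraints of (P) linearized at }x_k,
$$

and commonly chooses the step length by means of

$$
\Phi(x)=f(x)+r\sum_{j\in L}|g_j(x)|+r\sum_{j\in M}\max(0,g_j(x)).
$$

A unit step may increase $\Phi$ arbitrarily close to a solution. This is the Maratos effect, and its classical remedies are the watchdog technique [4] and second order corrections [5]. Panier and Tits [6] used the nonmonotone search of [7] to confine the corrections to finitely many iterations, and He, Diao and Gao [1] made them cheaper. The main result of [1] is global convergence, followed by unit steps, two-step superlinear convergence, and an end to evaluations at auxiliary points. Besides regularity of the solution $(x^*,\lambda^*)$, it assumes that the $H_k$ are bounded and uniformly positive definite and that

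$$
P_k\big(H_k-\nabla^2_{xx}\mathcal L(x^*,\lambda^*)\big)d_k=o(\|d_k\|), \tag{1.1}
$$

where $P_k$ projects onto the null space of the active gradients. No rule for $H_k$ is shown in [1] to have these properties.

For unit steps near a regular solution, (1.1) characterizes Q-superlinear convergence [8, 9]. It is usually obtained from second derivatives or from a quasi-Newton matrix; see for example [10]. Other methods dispense with corrections [11, 12], and stabilized SQP dispenses with constraint qualifications and strict complementarity [13, 14]. These results still require a curvature matrix in the subproblem. With a crude $H_k$ the rate is normally linear, and a recent remedy is Anderson acceleration, which changes the directions [15].

The crudest choice is $H_k=\gamma_kI$. For $m=0$ it gives the gradient method. The Barzilai–Borwein rule for $\gamma_k$ is R-superlinear on strictly convex quadratics in two variables [16]. In general dimension it is known to be R-linear [17], and the analysis in [18] indicates that the superlinear behavior is lost as the dimension grows. Fletcher [19] takes for $\gamma_k$ Ritz values computed from past gradients, building on the fact that the exact eigenvalues give finite termination on a quadratic. R-linear convergence of that method on strongly convex quadratics is proved in [20]. We know of no earlier rule for $\gamma_k$ that is proved to be Q-superlinear on nonquadratic problems of arbitrary dimension, even without constraints.

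The purpose of this paper is to give such a rule. The resulting algorithm improves the main result of [1] in three respects.

* The hypotheses on $H_k$, including (1.1), become conclusions, although $H_k=\gamma_kI$. The rule stores one old vector and $O(n)$ numbers.
* The two-step superlinear rate becomes a one-step Q-order of at least $1+1/(200(n+2))$. The excess over one is optimal up to a constant factor for deterministic methods with scalar matrices.
* No correction is ever computed, and strict complementarity is not needed. When it holds, the late directions are exactly those of $(\mathrm{QP}_0)$.

The first two points are the contribution; the third is obtained with known devices. As in [1], we assume bounded iterates, independent active gradients, second order sufficiency and a large enough $r$. We require Lipschitz second derivatives near $x^*$, where [1] requires continuous ones.

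A scalar matrix can satisfy (1.1) if each $d_k$ is nearly an eigenvector of the reduced Hessian and $\gamma_k$ is nearly its eigenvalue. So one spectral component of the error must dominate at every iteration. Our rule aims at the dominant eigenvalue and misses it by a small, chosen amount. The miss gives that component a new size far from the sizes of all the others, which prevents a later tie. It also keeps the component far above the nonlinear error terms, so that its eigenvalue can be measured again.

Several tools are borrowed. The description of gradient methods by spectral weights goes back to Akaike [21]. Our eigenvalue estimates are a regularized form of the Ritz values of [19], computed as Gauss nodes [22]. The penalized subproblem is Fletcher's [23], summable allowances in a line search appear in [24], and the identification of active constraints follows [25].

Section 2 states the algorithm, Section 3 proves global convergence, and Section 4 proves the rate. Section 5 bounds the attainable order.

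## 2. Algorithm

For an index set $J$ with $L\subset J\subset L\cup M$ and for $\gamma_k>0$, let

$$
\begin{aligned}
\Psi_k(d)={}&f(x_k)+\nabla f(x_k)^Td+\frac{\gamma_k}2\|d\|^2+r\sum_{j\in J}|g_j(x_k)+\nabla g_j(x_k)^Td|\\
&+r\sum_{j\notin J}\max(0,g_j(x_k)+\nabla g_j(x_k)^Td).
\end{aligned}
$$

Minimizing $\Psi_k$ amounts to a convex quadratic program, and the minimizer $d_k$ is unique. Put

$$
\Lambda(J)=\{\lambda:\ |\lambda_j|\le r\ (j\in J),\ \ 0\le\lambda_j\le r\ (j\notin J)\},\qquad u_k=-\gamma_kd_k.
$$

Then $d_k$ is characterized by the existence of $\lambda^k$ such that

$$
u_k=\nabla_x\mathcal L(x_k,\lambda^k),\qquad \lambda^k\ \text{maximizes}\ \lambda^T(g(x_k)+g'(x_k)d_k)\ \text{over}\ \Lambda(J). \tag{2.1}
$$

If $\|\lambda^k\|_\infty<r$, the linearized constraints hold at $d_k$, with equality when $j\in J$ or $\lambda_j^k\ne0$.

A point $x$ is *stationary* for $\Phi$ if $\nabla_x\mathcal L(x,\lambda)=0$ for some maximizer $\lambda$ of $\lambda^Tg(x)$ over $\Lambda(L)$. Equivalently, the subproblem at $x$ with $J=L$ has the solution $0$. A feasible stationary point is a K-T point of (P).

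Fix an integer $s\ge1$; the choice $s=n$ will always be sufficient. Set

$$
\delta=\frac1{100(s+2)},\qquad \tau=1+\frac\delta2 .
$$

The algorithm tries to take unit steps in consecutive blocks, called *runs*. Within a run, step $j$, from $x_j$ to $x_{j+1}$, is called

$$
\textit{moderate}\ \text{ if }\ \|u_{j+1}\|\ge\|u_j\|^{1+4\delta},\qquad\quad \textit{slow}\ \text{ if }\ \|u_{j+1}\|>\|u_j\|^{\tau}.
$$

We use the classical Gauss rule [22]. Let $F$ be a linear functional on the polynomials of degree at most $2s+1$, with $F(q^2)>0$ for all $q\ne0$ of degree at most $s$. We then call $F$ positive. There are distinct real nodes $t_0,\dots,t_s$ and weights $\omega_l>0$ such that $F(q)=\sum_l\omega_lq(t_l)$ for all $q$ of degree at most $2s+1$. They are found from a symmetric tridiagonal eigenvalue problem of order $s+1$.

**Procedure S** (choice of $\gamma_k$ after the first iteration of a run).

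**S1.** Put $\varepsilon_k=\|u_{k-1}\|^\delta$. Unless the steps $k-s-3,\dots,k-2$ all belong to the run and are moderate, return the *default value* $\gamma_k=1+\varepsilon_k$.

**S2.** Put $b=k-s-2$, $U=\|u_b\|$ and

$$
q_j(t)=\prod_{i=0}^{j-1}\Big(1-\frac t{\gamma_{b+i}}\Big)\qquad(0\le j\le s+2).
$$

The polynomials $q_j^2$ and $q_jq_{j+1}$ $(0\le j\le s)$ have the degrees $0,1,\dots,2s+1$. Define linear functionals $F_0$ and $F$ by

$$
F_0(q_j^2)=\frac{\|u_{b+j}\|^2}{U^2},\qquad F_0(q_jq_{j+1})=\frac{u_{b+j}^Tu_{b+j+1}}{U^2},\qquad F(q)=F_0(q)+U^{1/3}\int_0^1q(t)\,dt .
$$

If $F$ is not positive, return the default value.

**S3.** Compute the Gauss rule of $F$ and put $\hat\omega_l=\omega_lq_{s+2}(t_l)^2$. Number the nodes so that $\hat\omega_0$ is largest. If $\hat\omega_0=0$ or $t_0\le0$, return the default value.

**S4.** Put $\rho_l=|t_l-t_0|(\hat\omega_l/\hat\omega_0)^{1/2}$ for $l=1,\dots,s$. Let $h$ be the least positive integer for which $(\varepsilon_k^{2h+1},\varepsilon_k^{2h-1}]$ contains no $\rho_l$. Return

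$$
\gamma_k=t_0+\varepsilon_k^{2h}.
$$

The procedure is called only when $0<\varepsilon_k<1$. The intervals in S4 are then disjoint, so $h\le s+1$. Only norms and inner products of consecutive vectors $u_j$ are used.

**Algorithm B.**

Parameters. $r>0$, $\sigma\in(0,1)$, $\eta_0\in(0,1)$, and the integer $s$.

Data. $x_0\in E^n$.

Step 0. Set $k=0$. No run is open.

Step 1. If a run is open, go to Step 3. Otherwise compute $d_k,\lambda^k$ with $J=L$ and $\gamma_k=1$. If $d_k=0$, stop.

Step 2. (*Armijo iteration.*) Put $\Delta_k=\Phi(x_k)-\Psi_k(d_k)$. Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ with

$$
\Phi(x_k+\alpha_kd_k)\le\Phi(x_k)-\sigma\alpha_k\Delta_k .
$$

Set $x_{k+1}=x_k+\alpha_kd_k$ and $\eta_{k+1}=\eta_k$. If $\|d_k\|\le\eta_k^2$, open a run beginning at iteration $k+1$, and fix for this run

$$
\bar\eta=\eta_k,\qquad J=L\cup\{j\in M:\ g_j(x_{k+1})\ge-\bar\eta\}.
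$$

Go to Step 5.

Step 3. Set $\gamma_k=1$ at the first iteration of the run, and otherwise obtain $\gamma_k$ from Procedure S. Compute $d_k,\lambda^k$ with the set $J$ of the run.

Step 4. Set $\eta_{k+1}=\eta_k/2$ and test the following conditions:

(a) $\Phi(x_k+d_k)\le\Phi(x_k)+\eta_k$;

(b) $0<\|d_k\|\le\eta_k$, $\ \|u_k\|\le\eta_k$, and $\lambda_j^k\ge-\eta_k$ for $j\in M$;

(c) $\bar\eta\le\gamma_k\le1/\bar\eta$, and at most $2s+3$ earlier steps of the run are slow.

If all hold, set $x_{k+1}=x_k+d_k$ (*unit iteration*). Otherwise set $x_{k+1}=x_k$ and close the run (*null iteration*).

Step 5. Increase $k$ by one and go to Step 1.

We assume throughout:

**A1.** The functions $f$ and $g_j$ are continuously differentiable.

**Lemma 2.1.** *At an Armijo iteration, $\Delta_k\ge\frac12\|d_k\|^2$ and*

$$
\Phi(x_k+\alpha d_k)\le\Phi(x_k)-\alpha\Delta_k+o(\alpha)\qquad(\alpha\downarrow0),
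$$

*uniformly for $x_k$ in a bounded set.*

*Proof.* Here $\Psi_k(0)=\Phi(x_k)$, and the first inequality follows from strong convexity of $\Psi_k$. By (2.1), $d_k$ is bounded when $x_k$ is. Uniform continuity of the gradients on bounded sets gives $\Phi(x_k+\alpha d_k)\le\Psi_k(\alpha d_k)+o(\alpha)$. Convexity gives $\Psi_k(\alpha d_k)\le\Phi(x_k)-\alpha\Delta_k$. ∎

Thus Step 2 is finite and the algorithm is well defined.

## 3. Global Convergence

The sequence $\Phi(x_k)+2\eta_k$ is nonincreasing, by Step 2 and test (a). Hence the next assumption holds whenever $\{x:\Phi(x)\le\Phi(x_0)+2\eta_0\}$ is bounded.

**A2.** The sequence $\{x_k\}$ is bounded.

**Lemma 3.1.** *If the algorithm does not stop, then $d_k\to0$ and $u_k\to0$ along the iterations that are not null. In particular, $x_{k+1}-x_k\to0$.*

*Proof.* Each unit iteration halves $\eta_k$, so test (b) gives the assertion for these iterations. An Armijo iteration decreases the bounded sequence $\Phi(x_k)+2\eta_k$ by at least $\sigma\alpha_k\Delta_k$, so these numbers are summable. If $\Delta_k$ were bounded away from zero on infinitely many Armijo iterations, Lemma 2.1 would bound $\alpha_k$ away from zero there, contradicting summability. Hence $\Delta_k\to0$ and $u_k=-d_k\to0$ along the Armijo iterations. ∎

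**Theorem 3.2.** *Under A1 and A2, Algorithm B either stops at a stationary point of $\Phi$ or generates a sequence whose limit points are all stationary. In the second case, if $\|\lambda^k\|_\infty<r$ for all large $k$, the limit points are K-T points of (P).*

*Proof.* A stop in Step 1 occurs only at a stationary point. Otherwise, every null iteration is followed by an Armijo iteration at the same point. So any limit point $x^*$ is the limit of a subsequence of non-null iterations. We may assume that along it $J$ is constant and $\lambda^k\to\lambda^*$.

By (2.1) and Lemma 3.1, $\nabla_x\mathcal L(x^*,\lambda^*)=0$, and $\lambda^*$ maximizes $\lambda^Tg(x^*)$ over $\Lambda(J)\supset\Lambda(L)$. Moreover $\lambda^*\in\Lambda(L)$, since $J=L$ at Armijo iterations and (b) holds at unit iterations. Thus $x^*$ is stationary. If $\|\lambda^k\|_\infty<r$ for large $k$, the linearized constraints hold, and $d_k\to0$ shows that $x^*$ is feasible. ∎

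## 4. Superlinear Convergence

In this section the algorithm is assumed not to stop. We keep A1 and A2 and add the following.

**A3.** Some limit point $x^*$ is a K-T point of (P). The gradients $\nabla g_j(x^*)$, $j\in I^*=\{j:g_j(x^*)=0\}$, are linearly independent, and the multiplier satisfies $\|\lambda^*\|_\infty<r$. With $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$, we have $y^TWy>0$ for all $y\neq0$ such that

$$
\nabla g_j(x^*)^Ty\le0\quad(j\in I^*),\qquad\text{with equality if } j\in L\text{ or }\lambda_j^*>0. \tag{4.1}
$$

**A4.** The functions $f$ and $g_j$ have Lipschitz continuous second derivatives near $x^*$.

For $x$ near $x^*$, let $N(x)$ have the columns $\nabla g_j(x)$, $j\in I^*$, and let $P(x)$ be the orthogonal projector onto the null space of $N(x)^T$. Put

$$
p(x)=P(x)\nabla f(x),\qquad v(x)=N(x)\big(N(x)^TN(x)\big)^{-1}g_{I^*}(x),\qquad P=P(x^*).
$$

If $I^*$ is empty, then $P(x)=I$ and $v(x)=0$. By A3, the restriction of $PWP$ to the range of $P$ is positive definite. Let $\mu_1,\dots,\mu_{s'}$ be its distinct eigenvalues and $\Pi_i$ the orthogonal projectors onto its eigenspaces, so that $\sum_i\Pi_i=P$.

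**A5.** $s\ge s'$. This always holds for $s=n$.

Fix a compact interval $\Gamma\subset(0,\infty)$ whose interior contains $1$ and every $\mu_i$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. In Lemmas 4.1–4.4 the constants depend only on the problem, $x^*$, $r$, $s$ and $\Gamma$.

The first lemma rests on a standard error bound (compare [26]), whose short proof we include.

**Lemma 4.1.** *Let $d(x)$ solve the subproblem at $x$ with $J=L$ and $\gamma=1$. Then $\|x-x^*\|\lesssim\|d(x)\|$ near $x^*$. The whole sequence $\{x_k\}$ converges to $x^*$.*

*Proof.* If the bound fails, there is a sequence $x=x^*+e\to x^*$ with $d(x)=o(\|e\|)$ and $e/\|e\|\to y$. The multipliers $\lambda$ of these subproblems eventually vanish outside $I^*$, and (2.1) gives

$$
N(x)(\lambda-\lambda^*)_{I^*}=-We+o(\|e\|).
$$

Hence $(\lambda-\lambda^*)_{I^*}/\|e\|\to\xi$, where $Wy+N(x^*)\xi=0$. In particular $\lambda\to\lambda^*$. So the linearized constraints eventually hold, with equality if $j\in L$ or $\lambda_j\ne0$. Dividing them by $\|e\|$ shows that $y$ satisfies (4.1) and that $\xi_j\nabla g_j(x^*)^Ty=0$ for all $j\in I^*$. Then $y^TWy=0$, contrary to A3.

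It follows that $x^*$ is an isolated stationary point, and by Theorem 3.2 an isolated limit point. A bounded sequence with $x_{k+1}-x_k\to0$ has a connected set of limit points. Therefore $x_k\to x^*$. ∎

**Lemma 4.2.** *Let $x$ be near $x^*$, $\gamma\in\Gamma$ and $J=I^*$. Let $d,\lambda$ solve the subproblem at $x$, and put $u=-\gamma d$. Then*

$$
u=p(x)+\gamma v(x),\qquad \|p(x)\|\le\|u\|\asymp\|x-x^*\|,\qquad \lambda-\lambda^*=O(\|u\|),
$$

$$
v(x+d)=O(\|u\|^2),\qquad p(x+d)=\sum_i\Big(1-\frac{\mu_i}\gamma\Big)\Pi_ip(x)+O(\|v(x)\|+\|u\|^2).
$$

*Proof.* Put $e=x-x^*$. Since $p(x)=P(x)\nabla_x\mathcal L(x,\lambda^*)$, we have

$$
p(x)=PWe+O(\|e\|^2),\qquad v(x)=(I-P)e+O(\|e\|^2). \tag{4.2}
$$

Consider $d=-p(x)/\gamma-v(x)$. The linearized constraints with $j\in I^*$ vanish at $d$, and the others are negative. The vector $\nabla f(x)+\gamma d$ lies in the range of $N(x)$. It therefore determines a unique $\lambda$, supported on $I^*$, with $u=\nabla_x\mathcal L(x,\lambda)$, and $\lambda=\lambda^*+O(\|e\|)$. Thus $\|\lambda\|_\infty<r$ and (2.1) holds, so $d$ is the solution.

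The vectors $p(x)$ and $v(x)$ are orthogonal, and $e\mapsto(PWe,(I-P)e)$ is injective. This gives $\|p(x)\|\le\|u\|\asymp\|e\|$. Taylor's formula gives $g_{I^*}(x+d)=O(\|d\|^2)$, and hence the bound on $v(x+d)$. Finally, (4.2) yields

$$
p(x+d)=p(x)+PWd+O(\|e\|^2),\qquad p(x)=Pp(x)+O(\|e\|^2).
$$

Substituting the expression for $d$ proves the last formula. ∎

In the next two lemmas we study a run with $J=I^*$, ignoring the tests of Step 4. Its iterations are numbered from $0$. Thus $\gamma_0=1$, the later $\gamma_k$ come from Procedure S, and $x_{k+1}=x_k+d_k$ as long as $x_k\ne x^*$. We suppose for the moment that the iterates considered lie in a sufficiently small ball about $x^*$. The symbol $o(\cdot)$ refers to the radius of this ball tending to zero. Write

$$
p_k=p(x_k),\qquad a_i(k)=\|\Pi_ip_k\|.
$$

If $\gamma_{j-1},\gamma_j\in\Gamma$, Lemma 4.2 gives

$$
\|u_j\|\lesssim\|u_{j-1}\|,\qquad\text{and hence}\qquad \varepsilon_j\gtrsim\|u_j\|^\delta. \tag{4.3}
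$$

If in addition step $j-1$ is moderate, then $\|v(x_j)\|\lesssim\|u_{j-1}\|^2\le\|u_j\|^{3/2}$. Consequently

$$
u_j=\sum_i\Pi_ip_j+O(\|u_j\|^{3/2}),\qquad p_{j+1}=\sum_i\Big(1-\frac{\mu_i}{\gamma_j}\Big)\Pi_ip_j+O(\|u_j\|^{3/2}). \tag{4.4}
$$

In that case $s'\ge1$, $\ \|u_j\|\asymp\|p_j\|\asymp\max_ia_i(j)$, and

$$
a_i(j+1)=|1-\mu_i/\gamma_j|\,a_i(j)+O(\|u_j\|^{3/2}). \tag{4.5}
$$

**Lemma 4.3.** *Suppose that $\gamma_j\in\Gamma$ for $j<k$, that the steps $k-s-3,\dots,k-2$ are moderate, and that $\|p_k\|\ge\|u_{k-1}\|^{1+4\delta}$. Then Procedure S reaches S4, and there is an index $i=i(k)$, called the target of step $k$, such that:*

(i) *$\gamma_k\in\Gamma$, step $k-1$ is moderate, and $\|p_{k+1}\|\ge\|u_k\|^{1+4\delta}$;*

(ii) *$a_i(k)\asymp\|u_k\|$ and $a_i(k+1)\asymp\varepsilon_k^{2h}\|u_k\|$, with the integer $h$ of S4;*

(iii) *for every $i'\ne i$ we have $|1-\mu_{i'}/\gamma_k|\asymp1$ and*

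$$
\min\{a_i(k+1),a_{i'}(k+1)\}\lesssim\varepsilon_k\max\{a_i(k+1),a_{i'}(k+1)\}.
$$

*Proof.* We use the notation of Procedure S and put $\varepsilon=\varepsilon_k$, $\kappa=\|p_k\|/U$. Since $(1+4\delta)^{s+2}\le e^{0.04}<1.041$, the hypotheses give $\kappa\ge U^{0.041}$ and $\varepsilon\ge U^{1.041\delta}$. As $(4s+6)\delta<0.04$, we obtain $\kappa^2\varepsilon^{4s+6}\ge U^{0.124}$. Hence

$$
U^{1/6}=o(\kappa^2\varepsilon^{4s+6}). \tag{4.6}
$$

*The functional.* Repeated use of (4.3) and (4.4) gives

$$
p_{b+j}=\sum_iq_j(\mu_i)\Pi_ip_b+O(U^{3/2})\qquad(0\le j\le s+2), \tag{4.7}
$$

and the same formula holds for $u_{b+j}$ when $j\le s+1$. Put $w_i=a_i(b)^2/U^2\le1$, and let $\|q\|$ denote the norm of the coefficient vector of $q$. The basis used in S2 has bounded coefficients, and its leading coefficients are bounded away from zero. Therefore, for $\deg q\le2s+1$,

$$
F(q)=G(q)+O(U^{1/2}\|q\|),\qquad G(q)=\sum_iw_iq(\mu_i)+U^{1/3}\int_0^1q(t)\,dt. \tag{4.8}
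$$

For $\deg q\le s$ we have $G(q^2)\gtrsim U^{1/3}\|q\|^2$. It follows that $F(q^2)\ge\frac12G(q^2)$ and $|F(tq^2)|\lesssim G(q^2)$. So $F$ is positive. If $q$ is the Lagrange polynomial of the node $t_l$, then $t_l=F(tq^2)/F(q^2)$, so the nodes are bounded. The weights are bounded because their sum is $F(1)$.

*The nodes.* Assign each node $t_l$ to a nearest eigenvalue, and call the distance between them $\theta_l$. Let $C_i$ be the set of indices $l$ assigned to $\mu_i$. By A5 we may apply (4.8) to $\prod_i(t-\mu_i)^2$, which gives

$$
\omega_l\theta_l^2\lesssim U^{1/3},\qquad \omega_l\theta_l\lesssim U^{1/6}. \tag{4.9}
$$

Next apply (4.8) to the polynomial of degree $s'-1$ that equals one at $\mu_i$ and zero at the other eigenvalues. By (4.9), moving each node to its eigenvalue changes the quadrature sum by $O(U^{1/6})$. Thus $\sum_{l\in C_i}\omega_l=w_i+O(U^{1/6})$. Using (4.9) again, and then (4.7), we find

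$$
\sum_{l\in C_i}\hat\omega_l=w_iq_{s+2}(\mu_i)^2+O(U^{1/6})=\frac{a_i(k)^2}{U^2}+O(U^{1/6}). \tag{4.10}
$$

Summing over $i$ and using (4.6) and (4.7) shows that $\hat\omega_0\asymp\kappa^2$. Since $\hat\omega_l\lesssim\omega_l$, relations (4.9) and (4.6) give

$$
\theta_l(\hat\omega_l/\hat\omega_0)^{1/2}=o(\varepsilon^{2s+3})\qquad(0\le l\le s). \tag{4.11}
$$

Define the target $i$ by $0\in C_i$. Then $t_0=\mu_i+o(\varepsilon^{2s+3})>0$, so S4 is reached and $\gamma_k\in\Gamma$. Because $1\le h\le s+1$,

$$
|1-\mu_i/\gamma_k|\asymp\varepsilon^{2h},\qquad |1-\mu_{i'}/\gamma_k|\asymp1\quad(i'\ne i). \tag{4.12}
$$

*The new components.* Now $\|u_k\|\ge\|p_k\|$, so step $k-1$ is moderate and (4.5) holds at $j=k$. By (4.3), its error term is $o(\varepsilon^{2s+3}\|u_k\|)$. Formula (4.10) gives $a_i(k)\asymp\|p_k\|\asymp\|u_k\|$, and (ii) follows from (4.5) and (4.12).

Let $i'\ne i$. For $l\in C_{i'}$ we have $|t_l-t_0|\asymp1$, so $\rho_l^2\asymp\hat\omega_l/\kappa^2$. By (4.10) and (4.6),

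$$
\sum_{l\in C_{i'}}\rho_l^2\asymp\sum_{l\in C_{i'}}\frac{\hat\omega_l}{\kappa^2}=\frac{a_{i'}(k)^2}{\|p_k\|^2}+o(\varepsilon^{4s+6}). \tag{4.13}
$$

By the choice of $h$, each $\rho_l$ exceeds $\varepsilon^{2h-1}$ or is at most $\varepsilon^{2h+1}$. Hence

$$
a_{i'}(k)\gtrsim\varepsilon^{2h-1}\|u_k\|\qquad\text{or}\qquad a_{i'}(k)\lesssim\varepsilon^{2h+1}\|u_k\|.
$$

By (4.5) and (4.12), the same alternative holds for $a_{i'}(k+1)$. Comparison with (ii) proves (iii).

It remains to bound $\|p_{k+1}\|$ from below. If $h=1$, then (ii) gives $\|p_{k+1}\|\gtrsim\varepsilon^2\|u_k\|$. If $h>1$, some $\rho_l$ exceeds $\varepsilon^3$. This $l$ is not in $C_i$, because (4.11) gives $\rho_l=o(\varepsilon^{2s+3})$ there. So $l\in C_{i'}$ for some $i'\neq i$, and (4.13) and (4.5) give $a_{i'}(k+1)\gtrsim\varepsilon^3\|u_k\|$. In both cases (4.3) yields $\|p_{k+1}\|\gtrsim\|u_k\|^{1+3\delta}$. In a small enough ball this completes (i). ∎

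**Lemma 4.4.** *If the run starts close enough to $x^*$, then all its $\gamma_k$ lie in $\Gamma$, at most $2s+3$ of its steps are slow, and*

$$
\|x_k-x^*\|\lesssim2^{-k}\|x_0-x^*\|.
$$

*Proof.* We first consider an initial segment $x_0,\dots,x_K$ that lies in the small ball, and count its slow steps.

Every slow step is moderate. If no step is moderate, only default values are returned and no step is slow. Otherwise let $j_0$ be the first moderate step, and put $k_0=j_0+s+3$.

For $1\le k<k_0$ the default value is returned. It lies in $\Gamma$, and $|\gamma_k-\mu_i|\ge\varepsilon_k$ for all $i$, since each $\mu_i$ either equals one or has a fixed distance from one. If step $k-1$ is moderate, (4.5) and (4.3) give $\|p_{k+1}\|\gtrsim\|u_k\|^{1+\delta}$, and so $\|p_{k+1}\|\ge\|u_k\|^{1+4\delta}$. By induction the hypotheses of Lemma 4.3 hold at $k_0$. By part (i) of that lemma they hold at every later index. Thus all $\gamma_k$ lie in $\Gamma$, all steps from $j_0$ on are moderate, and every step $k\ge k_0$ has a target.

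Put $D=5s+4$.

*Claim 1. If the target of step $k$ was also the target of one of the preceding $D$ steps, then step $k$ is not slow.*

We have $(1+4\delta)^{D+1}\le e^{0.2}<5/4$. Hence, for $\max(k_0,k-D)\le j\le k$,

$$
\varepsilon_j\le\|u_k\|^{4\delta/5},\qquad\|u_j\|^{3/2}\le\|u_k\|^{6/5}. \tag{4.14}
$$

Suppose that step $k$ is slow, and let $i=i(k)$. By Lemma 4.3(ii), $a_i(k+1)\lesssim\|u_k\|^{1+8\delta/5}$. So some $i'\ne i$ has $a_{i'}(k+1)\gtrsim\|u_k\|^{1+\delta/2}$. By (4.5) and Lemma 4.3(ii), the bounds

$$
\|u_k\|^{1+\delta/2}\lesssim a_i(j)\lesssim\|u_k\|,\qquad \|u_k\|^{1+\delta/2}\lesssim a_{i'}(j)\lesssim\|u_k\| \tag{4.15}
$$

hold at $j=k$.

Let $k'<k$ be the last step whose target is $i$ or $i'$. By hypothesis $k'\ge k-D$. At the steps strictly between $k'$ and $k$, the factors in (4.5) for $i$ and $i'$ are $\asymp1$, and the errors are $O(\|u_k\|^{6/5})$ by (4.14). Therefore (4.15) also holds at $j=k'+1$. Lemma 4.3(iii), applied to step $k'$, now gives

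$$
\|u_k\|^{\delta/2}\lesssim\varepsilon_{k'}\le\|u_k\|^{4\delta/5}.
$$

This is impossible in a small ball.

*Claim 2. Two successive steps with the same target are at most $D$ apart.*

Otherwise some $i=i(k)$ is not the target of any of the steps $k+1,\dots,k+D$. By Lemma 4.3(ii) and (4.3), $a_i(k+1)\gtrsim\|u_k\|^{1+(2s+2)\delta}$. In the next $D$ steps the factors in (4.5) for $i$ are $\asymp1$, and the errors are $O(\|u_k\|^{3/2})$. Hence

$$
\|u_{k+D+1}\|\ge a_i(k+D+1)\gtrsim\|u_k\|^{1+(2s+2)\delta}.
$$

By Claim 1, a slow step among $k,\dots,k+D$ must be the first in this block with its target. So at least $D+1-s=4s+5$ of these steps are not slow. With (4.3) this gives

$$
\|u_{k+D+1}\|\lesssim\|u_k\|^{1+(4s+5)\delta/2}.
$$

The two bounds are incompatible in a small ball, which proves Claim 2.

The two claims show that a step $k\ge k_0$ can be slow only if its target has never been a target before. There are at most $s$ such steps. Together with the steps $j_0,\dots,k_0-1$, this leaves at most $2s+3$ slow steps in the segment.

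A slow step multiplies $\|u_k\|$ by a bounded factor, and in a small ball every other step multiplies it by at most $1/2$. By Lemma 4.2,

$$
\|x_{K+1}-x^*\|\lesssim\|x_K-x^*\|\lesssim2^{-K}\|x_0-x^*\|,
$$

with constants independent of $K$. If $x_0$ is close enough to $x^*$, then $x_{K+1}$ also lies in the ball. Induction on $K$ finishes the proof. ∎

We return to Algorithm B and its original numbering.

**Theorem 4.5.** *Under A1–A5, all iterations from some index on are unit iterations of a single run. From then on, the functions and their gradients are evaluated only at the iterates.*

*Proof.* Each null iteration is followed by an Armijo iteration, so it suffices to show that there are finitely many Armijo iterations. Suppose that there are infinitely many. Then every run is closed. Outside the runs $\eta_k$ stays constant, while $d_k\to0$ along the Armijo iterations. Hence infinitely many runs are opened, and their values $\bar\eta$ tend to zero.

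Consider a run beginning at a large index $k$. Lemma 4.1 and the opening test give

$$
\|x_k-x^*\|\le\|x_{k-1}-x^*\|+\|d_{k-1}\|\lesssim\bar\eta^2 .
$$

Thus $J=I^*$, and Lemma 4.4 applies. At iteration $k+j$ of the run we have $\eta_{k+j}=2^{-j}\bar\eta$, while

$$
\|d_{k+j}\|+\|u_{k+j}\|+\|\lambda^{k+j}-\lambda^*\|+|\Phi(x_{k+j}+d_{k+j})-\Phi(x_{k+j})|\lesssim2^{-j}\bar\eta^2 .
$$

Here we used Lemma 4.2 and the local Lipschitz continuity of $\Phi$. Also $d_{k+j}\ne0$, since otherwise $x_{k+j}=x^*$ and the algorithm would stop at the next iteration. So (a) and (b) hold for all $j$ when $\bar\eta$ is small. Test (c) holds by Lemma 4.4 once $\Gamma\subset[\bar\eta,1/\bar\eta]$. This run is never closed, a contradiction. ∎

**Theorem 4.6.** *Under A1–A5,*

$$
\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{\tau}),\qquad \tau=1+\frac1{200(s+2)} .
$$

*Proof.* Test (c) holds throughout the final run. Hence $\gamma_k$ stays in a compact subset of $(0,\infty)$, and $\|u_{k+1}\|\le\|u_k\|^\tau$ for all large $k$. Therefore $\|d_{k+1}\|=O(\|d_k\|^\tau)$. Since $d_k\to0$ and $x^*-x_k=\sum_{j\ge k}d_j$, we get $\|x_k-x^*\|/\|d_k\|\to1$, and the assertion follows. ∎

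Finally we verify the properties of $H_k$ that are assumed in [1].

**Theorem 4.7.** *Under A1–A5, the matrices $H_k=\gamma_kI$ are bounded and uniformly positive definite, and they satisfy (1.1) with $P_k=P(x_k)$. If also $\lambda_j^*>0$ for all $j\in I^*\cap M$, then $d_k$ is the solution of $(\mathrm{QP}_0)$ for all large $k$.*

*Proof.* The bounds on $H_k$ follow from (c). Let $k$ be large and $j\notin I^*$. The $j$th linearized constraint is negative at $d_k$, so $\lambda_j^k\in\{0,-r\}$ by (2.1). Test (b) excludes $-r$. Hence $\lambda^k$ is supported on $I^*$, and $P_kH_kd_k=-p(x_k)$. By (4.2) and Theorem 4.6,

$$
P_k(H_k-W)d_k=-PW(x_{k+1}-x^*)+O(\|d_k\|^2)=o(\|d_k\|).
$$

Linear independence and $u_k\to0$ give $\lambda^k\to\lambda^*$. So $\|\lambda^k\|_\infty<r$, and the linearized constraints hold with complementary slackness. Under the last hypothesis we also have $\lambda_j^k\ge0$ for $j\in M$. Thus $(d_k,\lambda^k)$ satisfies the K-T conditions of $(\mathrm{QP}_0)$. ∎

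## 5. A Bound on the Attainable Order

For $m=0$, every move of Algorithm B is along $-\nabla f(x_k)$. With $s=n$, Theorem 4.6 applies to every strongly convex function with Lipschitz Hessian, from every starting point. We show that the order must approach one as $n$ grows, even if the step sizes are chosen with knowledge of the Hessians. The proof uses a resisting oracle in the manner of [27].

**Theorem 5.1.** *Consider a deterministic method that generates points $x_0,x_1,\dots$ in $E^n$, each determined by the values of $f$, $\nabla f$ and $\nabla^2f$ at the earlier points. There is a strongly convex $f$ with Lipschitz Hessian and minimizer $x^*$ that has the following property. No $x_k$ equals $x^*$, and if $x_k\to x^*$ with*

$$
x_{k+1}=x_k-\nabla f(x_k)/\gamma_k,\qquad\gamma_k>0,\qquad\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{\nu})
$$

*for all large $k$, then $\nu\le2^{1/n}$.*

*Proof.* Let $\chi$ be a $C^\infty$ function that equals one near the origin and has compact support in the open unit ball. Start from $f_{-1}(x)=\frac12x^TAx$, where $A=\mathrm{diag}(1,\dots,n)$.

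When the method has produced $x_k$, put $R_k=\min\{1,\min_{j<k}\|x_k-x_j\|\}$, with $R_0=1$. If $R_k=0$, put $f_k=f_{k-1}$. Otherwise choose an orthonormal eigenbasis $z_1,\dots,z_n$ of $\nabla^2f_{k-1}(x_k)$ with $z_i^T\nabla f_{k-1}(x_k)\ge0$ for all $i$, and put

$$
f_k(x)=f_{k-1}(x)+c\,2^{-k}R_k^2\ \chi\Big(\frac{x-x_k}{R_k}\Big)\sum_{i=1}^nz_i^T(x-x_k).
$$

The method is given the value and derivatives of $f_k$ at $x_k$.

The added term vanishes near all earlier points. Its derivatives of order at most three are $O(c2^{-k})$, uniformly in $x$. Hence $f=\lim f_k$ has a Lipschitz Hessian and agrees with all the answers given. For a small enough $c>0$ we have $\|\nabla^2f-A\|\le1/4$ everywhere. So $f$ is strongly convex, and the eigenvalues of each of its Hessians are at least $1/2$ apart.

The $k$th added term is affine near $x_k$. Thus, when $R_k>0$, the vectors $z_i$ chosen at stage $k$ are eigenvectors of $\nabla^2f(x_k)$, and

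$$
z_i^T\nabla f(x_k)\ge c\,2^{-k}R_k^2\qquad(1\le i\le n). \tag{5.1}
$$

In particular no $x_k$ is the minimizer.

Suppose now that the stated convergence holds with $\nu>2^{1/n}$, and write $e_k=\|x_k-x^*\|$. For large $k$ we have $R_k\asymp e_{k-1}$ and $\|x_{k+1}-x_k\|\asymp e_k\asymp\|\nabla f(x_k)\|$. Hence $\gamma_k\asymp1$. For $k\le j\le k+n-2$, Taylor's formula gives

$$
\nabla f(x_{j+1})=\big(I-\nabla^2f(x_k)/\gamma_j\big)\nabla f(x_j)+O(e_k^2).
$$

Each of these $n-1$ numbers $\gamma_j$ is at distance less than $1/4$ from at most one eigenvalue of $\nabla^2f(x_k)$. So some eigenvalue is at distance at least $1/4$ from all of them. Taking components along its eigenvector and using (5.1), we obtain

$$
2^{-k}e_{k-1}^2\lesssim e_{k+n-1}+e_k^2\lesssim e_{k-1}^{\nu^n}+e_{k-1}^{2\nu}.
$$

Both exponents on the right exceed two. Thus $2^{-k}\lesssim e_{k-1}^{\beta}$ for some $\beta>0$, which contradicts superlinear convergence. ∎

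Since $2^{1/n}\le1+1/n$, Theorems 4.6 and 5.1 show that the best Q-order that can be guaranteed on this class, by a deterministic gradient method that eventually evaluates only at its iterates, is $1+\Theta(1/n)$.

All these results are asymptotic and assume exact arithmetic. The constant $200$ has not been optimized, the neighborhood in Lemma 4.4 may be very small, and the moment computation in Procedure S is ill conditioned. We report no numerical experiments and make no claim about performance in fixed precision.
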